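\documentclass{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dspace}{\mathcal{D}}
\newcommand{\vs}{v^{\star}}
\newcommand{\Fs}{F^{\star}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Analysis of Honey-X Deception\\ in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Gould and Vamvoudakis for deception in zero-sum matrix games: as the tolerance of their binary search tends to zero, its outputs approach the feasible set of the deceiver's bi-level program.
The original argument uses three lemmas and Berge's maximum theorem.
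We use only that the outputs form a maximizing sequence for one continuous function on a compact set.
Convergence to a single point, as the theorem is worded, can fail if ties are broken arbitrarily; we prove it when ties in the linear subproblems are broken lexicographically.
We also reduce the equivalence of trusting and robust victims to one identity.
\end{abstract}

\begin{IEEEkeywords}
Deception, Matrix Games, Bi-Level Optimization
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A defender who controls what an attacker sees can also influence what the attacker does.
Honeypots are the familiar instance, and the wider family of such lures is called Honey-X~\cite{pawlick}.
Gould and Vamvoudakis~\cite{gv} model them by a zero-sum game in which a \emph{deceiver} misreports the payoff matrix, within a budget, and a \emph{victim} plays a security strategy of the reported game.
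Choosing the best report is a non-convex bi-level program.
Their scalable method for this program is a binary search, and the result that justifies it~\cite[Theorem~3]{gv} is our main subject.

\paragraph*{Related Work}
The proof in~\cite{gv} studies the set of payoffs that the victim can be led to believe she can guarantee.
Three lemmas show that this set is downward closed, that it has a largest element, and that a victim who secures this element is acting rationally.
The limit is then taken with Berge's maximum theorem~\cite{berge}, which requires a correspondence of feasible sets to be continuous.
We know of no other proof.
The same paper uses dual norms to show that trusting and robust victims act alike, and duality to reduce the bi-level program to one level.
Reppas et al.~\cite{reppas} give quantum analogues of these last two results.

A related line of work modifies a game so as to install a prescribed equilibrium~\cite{wu,han}.
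Closer to our methods is parametric linear programming, where piecewise affine and continuous selections of optimizers are classical~\cite{walkup,bohm} and can be obtained by lexicographic rules~\cite{jones}.

\paragraph*{Contributions}
We remove the three lemmas, the correspondence, and Berge's theorem from the convergence proof.
The victim's perceived guarantee is a continuous function of the deception and of her strategy.
The search brings it within the tolerance of its joint maximum, and a joint maximizer is in particular a maximizer in her strategy alone.
This gives Theorem~\ref{thm:main}(a), which is the full conclusion reached by the proof in~\cite{gv}.
The idea of making the perceived value as large as possible belongs to~\cite{gv}; our contribution is the shorter argument.

One point of wording needs care.
The statement in~\cite{gv} asserts convergence to a feasible \emph{point}, whereas its proof ends with convergence to a \emph{set} of feasible points.
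With arbitrary tie-breaking, only the second claim is true (Example~\ref{ex:ties}).
Theorem~\ref{thm:main}(b) proves the first under lexicographic tie-breaking, and hence whenever the subproblems have unique solutions.
We also prove the equivalence of the two victims without dual norms.
No result of~\cite{gv} is assumed anywhere.

\paragraph*{Structure}
Section~\ref{sec:model} recalls the model.
Section~\ref{sec:results} proves the three theorems of~\cite{gv}, under their original numbers and independently of one another.
Section~\ref{sec:examples} gives two examples that delimit the convergence theorem, and Section~\ref{sec:conclusion} concludes.

\paragraph*{Notation}
We write $\Sigma_k$ for the probability simplex in $\R^k$, $e_i$ for a standard basis vector, and $\one$ for an all-ones vector.
Inequalities between vectors hold entry by entry.
For a vector, $\lVert d \rVert_1 = \sum_i \lvert d_i \rvert$; the induced matrix norm is $\lVert D \rVert_1 = \max_j \sum_i \lvert D_{ij} \rvert$.

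\section{Preliminaries and Problem Formulation}
\label{sec:model}

The model in this section is that of~\cite{gv}.

\subsection{Zero-Sum Games}

In the game $A \in \R^{m \times n}$, the row player (he) picks $x \in \Sigma_m$, the column player (she) picks $y \in \Sigma_n$, and he pays her $x^\top A y$.
This payment is a weighted average of the entries of $Ay$, so her \emph{guarantee} from $y$ is
\begin{equation}
    \label{eq:guarantee}
    g(A,y) := \min_{x \in \Sigma_m} x^\top A y = \min_{1 \le i \le m} (Ay)_i .
\end{equation}
The \emph{value} of the game and her set of \emph{security strategies} are
\begin{equation*}
    v_A := \max_{y \in \Sigma_n} g(A,y), \qquad
    \Phi(A) := \argmax_{y \in \Sigma_n} g(A,y).
\end{equation*}

\subsection{Problem Formulation}

Fix a true game $G \in \R^{m \times n}$ and a budget $\Delta > 0$.
The row player is the deceiver.
He reports $G' = G + D$, where $D$ lies in
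\begin{equation*}
    \Dspace := \{ D \in \R^{m \times n} : \lVert D \rVert_1 \le \Delta \}.
\end{equation*}
A \emph{trusting} victim answers with a strategy in $\Phi(G')$.
A \emph{robust} victim guards against every true game compatible with the report, and answers with a strategy in
\begin{equation}
    \label{eq:robust}
    \Phi_r(G') := \argmax_{y \in \Sigma_n} \; \min_{x \in \Sigma_m,\, D \in \Dspace} x^\top (G' - D) y .
\end{equation}
Put $K := \Dspace \times \Sigma_n$.
The deceiver's bi-level program is
\begin{equation}
    \label{eq:blp}
    \min_{x \in \Sigma_m,\, (D,y) \in K} x^\top G y
    \quad \text{s.t.} \quad y \in \Phi(G + D),
\end{equation}
and we denote its set of feasible triples $(x,D,y)$ by $F$.

\section{Deceptive Strategy Derivation}
\label{sec:results}

We treat the victim first, then the exact form of the deceiver's problem, and finally the binary search.

\subsection{Victim Strategy Derivation}

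Suspicion lowers the guarantee of every strategy by the same amount, so it cannot change the victim's choice.

\begin{theorem}[{\cite[Theorem~1]{gv}}]
    \label{thm:victim}
    For every $G' \in \R^{m \times n}$, we have $\Phi_r(G') = \Phi(G')$.
\end{theorem}

\begin{proof}
For $D \in \Dspace$, the number $(Dy)_i$ is an average of entries of $D$, so it is at most $\Delta$, with equality for $D = \Delta e_i \one^\top \in \Dspace$.
By~\eqref{eq:guarantee}, the inner minimum in~\eqref{eq:robust} is therefore
\begin{equation*}
    \min_{i} \min_{D \in \Dspace} \big[ (G'y)_i - (Dy)_i \big] = g(G',y) - \Delta . \qedhere
\end{equation*}
\end{proof}

\begin{remark}
The proofs in~\cite{gv,reppas} also end with a constant shift.
In~\cite{gv}, $D$ is optimized first against a mixed $x$, which calls for a dual norm and then for an argument that the best $x$ is pure.
Passing to pure rows first avoids both steps.
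Taking the worst case row by row is a standard device of robust linear programming that goes back to Soyster~\cite{soyster}.
\end{remark}

\subsection{Deceiver Strategy Derivation}

For completeness we include the single-level form of~\eqref{eq:blp}.
Here the argument is the duality argument of~\cite{gv}, and we claim nothing new.
Consider
\begin{equation}
    \label{eq:bilinear}
    \begin{aligned}
        \min \quad & x^\top G y \\
        \text{s.t.} \quad & (G+D) y \ge v \one, \quad (G+D)^\top \omega \le v \one, \\
        & x, \omega \in \Sigma_m, \quad (D,y) \in K, \quad v \in \R .
    \end{aligned}
\end{equation}

\begin{theorem}[{\cite[Theorem~2]{gv}}]
    \label{thm:exact}
    If $(x,D,y,\omega,v)$ is optimal for~\eqref{eq:bilinear}, then $(x,D,y)$ is optimal for~\eqref{eq:blp}.
\end{theorem}

\begin{proof}
The objectives agree, so it suffices to show that both programs allow the same triples $(x,D,y)$.
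Let $A = G + D$.
The constraints of~\eqref{eq:bilinear} give $g(A,y') \le \omega^\top A y' \le v \le g(A,y)$ for all $y' \in \Sigma_n$, so $y \in \Phi(A)$.
Conversely, $y \in \Phi(A)$ gives $Ay \ge v_A \one$, and the minimax theorem~\cite{vonneumann} states that $A^\top \omega \le v_A \one$ for some $\omega \in \Sigma_m$.
\end{proof}

\subsection{Feasible Deception Derivation}

The victim's perceived guarantee
\begin{equation*}
    f(D,y) := g(G+D, y) = \min_i \big( (G+D) y \big)_i
\end{equation*}
is continuous on the compact set $K$, so it has a maximum $\vs$.
Let
\begin{equation*}
    \Fs := \Sigma_m \times \{ (D,y) \in K : f(D,y) = \vs \}.
\end{equation*}
Algorithm~\ref{alg:search} restates the search of~\cite{gv} in this notation, with $a_0 := \min_{i,j} G_{ij} - \Delta$ and $b_0 := \max_{i,j} G_{ij} + \Delta$.

\begin{algorithm}[tb]
    \caption{Binary search of~\cite{gv}}
    \label{alg:search}
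    \textbf{Input:} game $G$, budget $\Delta > 0$, tolerance $\delta > 0$
    \begin{algorithmic}[1]
        \State $c \gets \infty$; \ $[a,b] \gets [a_0, b_0]$
        \For{$i = 1, \ldots, m$}
            \While{$b - a > \delta$}
                \State $v \gets (a+b)/2$
                \If{$f(D,y) \ge v$ for some $(D,y) \in K$} \label{line:test}
                    \State $(\hat D, \hat y) \gets$ such a pair with least $(Gy)_i$ \label{line:lp}
                    \State $a \gets v$
                \Else
                    \State $b \gets v$
                \EndIf
            \EndWhile
            \If{$(G \hat y)_i < c$} \label{line:best}
                \State $c \gets (G \hat y)_i$; \ $s \gets (e_i, \hat D, \hat y)$
            \EndIf
        \EndFor
        \State \Return $s$
    \end{algorithmic}
\end{algorithm}

Two details of the implementation must be specified.
First, the pseudocode in~\cite{gv} sets $[a,b]$ only once, so the passes $i \ge 2$ skip the search and reuse the pair found for $i = 1$.
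The analysis there corresponds to resetting $[a,b] \gets [a_0,b_0]$ at the start of every pass.
We call these the \emph{printed} and \emph{restarted} versions, and cover both.

Second, Line~\ref{line:lp} may have many solutions.
As in~\cite[Remark~6]{gv}, one can be found from the linear program (LP)
\begin{equation}
    \label{eq:lp}
    \min_{\lVert d \rVert_1 \le \Delta,\; y \in \Sigma_n} (Gy)_i
    \quad \text{s.t.} \quad Gy + d \ge v \one
\end{equation}
by setting $D = d \one^\top$.
Indeed, $\lVert Dy \rVert_1 \le \Delta$ on $K$, and for every $d$ with $\lVert d \rVert_1 \le \Delta$ the matrix $D = d\one^\top$ lies in $\Dspace$ and has $Dy = d$.
The \emph{lexicographic rule} takes the lexicographically least optimal $(d,y)$ in~\eqref{eq:lp}.
When Line~\ref{line:lp} has a unique solution, every rule agrees with this one.

\begin{theorem}[{cf.~\cite[Theorem~3]{gv}}]
    \label{thm:main}
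    Let $G \in \R^{m \times n}$ and $\Delta > 0$, and run either version of Algorithm~\ref{alg:search} with positive tolerances $\delta_k \to 0$.
    The output $s_k = (x_k, D_k, y_k)$ is defined once $\delta_k < \Delta$, and the following hold.
    \begin{enumerate}
        \item[(a)] However ties on Line~\ref{line:lp} are broken, all accumulation points of $(s_k)$ lie in $\Fs \subseteq F$, and $\dist(s_k, \Fs) \to 0$.
        In the restarted version they also minimize $x^\top G y$ over $\Fs$.
        \item[(b)] Under the lexicographic rule, $(s_k)$ converges to a single feasible point of~\eqref{eq:blp}, with error $O(\delta_k)$.
    \end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
If $(D,y)$ maximizes $f$, then $y$ maximizes $f(D,\cdot)$, that is, $y \in \Phi(G+D)$.
Hence $\Fs \subseteq F$.

The test on Line~\ref{line:test} reads $v \le \vs$.
Also $a_0 + \Delta \le \vs \le b_0$, by taking $D = 0$ and by $D_{ij} \le \Delta$, respectively.
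So the search keeps $\vs \in [a,b]$, and it ends with $a = \ell_k$ for some $\ell_k \in [\vs - \delta_k, \vs]$ that does not depend on $i$.
If $\delta_k < \Delta$ then $\ell_k > a_0$, so Line~\ref{line:lp} was executed, the last time with $v = \ell_k$.
Thus
\begin{equation*}
    f(D_k, y_k) \ge \vs - \delta_k .
\end{equation*}
By continuity every accumulation point lies in $\Fs$, and by compactness $\dist(s_k, \Fs) \to 0$.

In the restarted version, \eqref{eq:guarantee} shows that $s_k$ minimizes $x^\top G y$ over $\Sigma_m \times \{ f \ge \ell_k \} \supseteq \Fs$.
So $x_k^\top G y_k \le \min_{\Fs} x^\top G y$, and this inequality passes to accumulation points.
\end{proof}

\begin{remark}
The proof in~\cite{gv} concludes that the outputs approach the solution set of~\eqref{eq:blp} under the added constraint $v_{G+D} = \vs$.
Since $f(D,y) = v_{G+D}$ on $F$, the feasible set of that problem is $\Fs$.
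Part~(a) therefore replaces that whole proof together with its three lemmas.
No continuity of correspondences is needed, because the relaxed constraints are superlevel sets of one continuous function and each contains the limiting set.
\end{remark}

Part~(b) goes beyond what is proved in~\cite{gv}.
It rests on a special case of the known piecewise affinity of lexicographic optimizers (cf.~\cite{walkup,jones}).
We prove that case directly, using a decomposition of slices familiar from the theory of fiber polytopes~\cite{billera}.

\begin{proof}[Proof of (b)]
Let $P$ be the polytope of all $(d,y,v)$ that satisfy the constraints of~\eqref{eq:lp} and $v \ge a_0$, and call $v$ the \emph{level}.
The levels of $P$ fill $[a_0, \vs]$; let $w$ be the largest level of a vertex below $\vs$.
Fix $i$, and let $\succeq$ compare points lexicographically by $((Gy)_i, d, y)$.
This order is preserved under convex combinations, and the rule selects the least point $p_i(v)$ of $P$ at level $v$.

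Let $v = (1-t) w + t \vs$ with $0 < t < 1$.
Write $p_i(v)$ as a convex combination of vertices, and separate those at level $\vs$ from the rest.
This puts $p_i(v)$ on a segment in $P$ from a point $r$ at level $\vs$ to a point at level at most $w$.
If $q$ is the point of the segment at level $w$, then
\begin{equation*}
    p_i(v) = (1-t) q + t r \succeq (1-t) p_i(w) + t\, p_i(\vs).
\end{equation*}
The right side is a point of $P$ at level $v$, so equality holds.
Thus $p_i$ is affine on $[w, \vs]$.

Pass $i$ reaches Line~\ref{line:best} with the pair given by $p_i(\ell_k)$, or by $p_1(\ell_k)$ in the printed version.
The $m$ costs compared there are therefore affine in $\ell_k \in [w,\vs]$, so their order, including ties, is constant on some interval $(\vs - \varepsilon, \vs)$.
Either $\ell_k$ lies in this interval for all large $k$, or some $\ell_k$ equals $\vs$.
In the latter case $\ell_k = \vs$ for all large $k$, since a smaller tolerance only prolongs the same search.
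In both cases the winning pass is eventually constant, so $s_k$ is eventually a fixed affine function of $\ell_k$.
As $0 \le \vs - \ell_k \le \delta_k$, it converges with error $O(\delta_k)$, and the limit is feasible by~(a).
\end{proof}

\begin{remark}
\label{rmk:exact}
The search can also be skipped.
One LP, maximizing $v$ over $P$, gives $\vs$.
Solving~\eqref{eq:lp} at $v = \vs$ for each $i$ and keeping the best row then gives a minimizer of $x^\top G y$ over $\Fs$.
So $m+1$ LPs produce an exactly feasible point of~\eqref{eq:blp} with the limiting cost of the restarted search.
We do not claim that this point is optimal over all of $F$.
\end{remark}

\section{Examples}
\label{sec:examples}

Two small games show that neither qualification in Theorem~\ref{thm:main} can simply be dropped.

\begin{example}[Convergence to a point depends on tie-breaking]
\label{ex:ties}
Let $G = \begin{bmatrix} 0 & 0 \end{bmatrix}$, $\Delta = 1$ and $\delta_k = 2^{-k}$.
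Then $[a_0,b_0] = [-1,1]$, $\vs = 1$ and $\ell_k = 1 - 2^{-k}$.
At every tested level, both $(d,y) = (1, e_1)$ and $(d,y) = (1, e_2)$ are optimal vertices of~\eqref{eq:lp}.
Suppose that at level $1 - 2^{-k}$ the solver returns the first for odd $k$ and the second for even $k$.
Then $y_k$ alternates between $e_1$ and $e_2$, so $(s_k)$ has no limit.
\end{example}

\begin{example}[Optimality over $\Fs$ depends on the restart]
Let $\Delta = 2$ and
\begin{equation*}
    G = \begin{bmatrix} 0 & 1 \\ 0 & -1 \end{bmatrix},
    \qquad \text{so that} \quad Gy = (y_2, -y_2)^\top .
\end{equation*}
The two entries of $(G+D)y$ sum to at most $2$, and for every $y$ the admissible choice $d = (1 - y_2, 1 + y_2)^\top$ makes both equal to $1$.
Hence $\vs = 1$, and every $y$ is available at every level $v \le 1$.
The printed version searches only for $i = 1$, and returns $y = e_1$ at cost $0$.
The restarted version returns $x = y = e_2$ at cost $-1$.
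\end{example}

\section{Conclusion}
\label{sec:conclusion}

The binary search of~\cite{gv} produces a maximizing sequence for the victim's perceived guarantee, and this alone forces its outputs toward the feasible set of the deceiver's program.
With lexicographic tie-breaking they converge to one feasible point, at a rate linear in the tolerance.
These arguments do not bound how much the deceiver loses by optimizing over $\Fs$ instead of $F$, which is a natural next question.

\end{document}
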